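\documentclass[preprint]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vt}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\median}{median}

\begin{document}
\begin{frontmatter}

\title{A short proof of the median theorem for inverse apportionment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An apportionment divides the seats of a legislature among regions according to their populations.
Kawane, Nagano, and Izunaga assess a given apportionment by the regional weights, nearest to the all-one vector in the $\ell_1$-norm, under which a divisor method would produce it.
Their main theorem states that these weights are unique and are given by a one-parameter median formula.
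We prove this theorem by one chain of inequalities, with no case distinction.
The idea is to rescale a vector of medians so that it competes with an optimal solution.
Equality in the triangle inequality then forces the optimal solution to be that vector of medians.
The existence of a suitable parameter, previously a separate lemma, follows from the same chain.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Apportionment turns the populations of $n$ regions into whole numbers of seats with a prescribed total.
A divisor method does this by dividing all populations by a common number and rounding the quotients~\cite{BalinskiYoung2001}.
An apportionment adopted in practice need not come from such a method, and one may ask how far it is from doing so.

Kawane, Nagano, and Izunaga~\cite{KNI2026} answer this question by \emph{inverse optimization}~\cite{AhujaOrlin2001}.
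Among the weight vectors of mean one under which a weighted divisor method returns the observed seats, they look for the one nearest to the all-one vector $\vt{1}$ in the $\ell_1$-norm.
Their main result~\cite[Theorem~2]{KNI2026} says that this vector is unique and equals an explicit vector of medians $\vt{w}(\lambda^*)$, where $\lambda^*$ is a root of a scalar equation $S(\lambda)=n$.

Their proof, the only earlier one known to us, is elementary and proceeds by cases.
A preliminary lemma~\cite[Lemma~2]{KNI2026} produces $\lambda^*$ by studying $S$ in two regimes.
The objective is then written in two ways, through the weights above one and through the weights below one.
After the case $\vt{w}(\lambda^*)=\vt{1}$ is set aside, the first expression handles competitors with parameter $\lambda\ge\lambda^*$, and the second handles those with $\lambda\le\lambda^*$.
For uniqueness, both estimates are checked for strictness, and the case $\lambda=\lambda^*$ is treated separately.

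We argue in the opposite direction, starting from an optimal solution instead of a root.
The medians at its parameter are at least as near to $\vt{1}$, but their mean may be wrong.
Because the other constraints are homogeneous, rescaling repairs the mean, and the repair costs strictly less than was gained unless nothing has moved.
This simplifies the proof in two respects.
\begin{itemize}
  \item Optimality and uniqueness come from a single chain of inequalities (Theorem~\ref{thm:median}). Neither the regions nor the competitors are divided into classes, and the case $\vt{w}(\lambda^*)=\vt{1}$ needs no separate treatment.
  \item The same chain shows that $S(\lambda)=n$ has a root, so no lemma on $S$ is required. The only tools are the triangle inequality and the existence of a minimizer on a compact set.
\end{itemize}

The model, its scale invariance, the median formula, and the theorem itself are all due to~\cite{KNI2026}.
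Our use of the triangle inequality to bound the cost of normalizing a vector is standard; it underlies the Massera--Sch\"affer inequality and its refinement by Maligranda~\cite{Maligranda2006}.
Showing that a minimizer must have a threshold form is also a familiar strategy for interval data, for instance for the variance~\cite{XiangCeberioKreinovich2007} and for inequality indices~\cite{BanksGlinnanKomarova2025}.
Our proof invokes no result of these papers.

Section~\ref{sec:prelim} recalls the inverse optimization problem.
Section~\ref{sec:theory} contains the proof, followed by a corollary and an example, and Section~\ref{sec:conclusion} gives closing remarks.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Divisor methods}

We use the notation of~\cite{KNI2026} and write $\|\cdot\|$ for the $\ell_1$-norm.
Each region $i\in N=\{1,\dots,n\}$ has a population $p_i>0$.
An apportionment of $K$ seats is a vector $\vt{x}\in\Z_{\ge0}^n$ whose components sum to $K$.
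A divisor method is specified by a strictly increasing function $d\colon\Z_{\ge0}\to\R$ with $k\le d(k)\le k+1$.

Fix an observed apportionment $\bar{\vt{x}}$ in which, as in~\cite{KNI2026}, every region has at least one seat.
Put
\begin{equation*}
  a_i:=\frac{d(\bar{x}_i-1)}{p_i},\qquad b_i:=\frac{d(\bar{x}_i)}{p_i}\qquad(i\in N).
\end{equation*}
The divisor method returns $\bar{\vt{x}}$ when some $\lambda>0$, the reciprocal of the divisor, satisfies $a_i\le\lambda\le b_i$ for all $i$.
All that we shall use about these numbers is $0\le a_i<b_i$.

\subsection{Formulation of the inverse optimization problem}

In the weighted divisor method, the two thresholds of region $i$ are multiplied by a weight $w_i\ge0$.
The inverse problem of~\cite{KNI2026}, in the variables $\vt{w}\in\R_{\ge0}^n$ and $\lambda\in\R$, is
\begin{alignat}{2}
  \text{(IP)}\qquad &\text{minimize}\quad && \|\vt{w}-\vt{1}\| \notag\\
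  &\text{subject to}\quad && \sum_{i\in N}w_i=n, \notag\\
  & && a_iw_i\le\lambda\le b_iw_i\qquad(i\in N). \label{eq:cone}
\end{alignat}
Zero weights and $\lambda=0$ are allowed.

\section{Median representation and uniqueness}
\label{sec:theory}

For $\lambda>0$, define the vector $\vt{w}(\lambda)$ and its sum by
\begin{equation}
  w_i(\lambda):=\median\left(\frac{\lambda}{b_i},\ 1,\ \frac{\lambda}{a_i}\right),
  \qquad
  S(\lambda):=\sum_{i\in N}w_i(\lambda),
  \label{eq:median}
\end{equation}
where $\lambda/0$ is read as $+\infty$.
Each $w_i(\lambda)$ is nondecreasing in $\lambda$, since all three arguments are.
It lies in $[\lambda/b_i,\lambda/a_i]$, so it is positive and satisfies~\eqref{eq:cone}.
As \eqref{eq:cone} is homogeneous,
\begin{equation}
  \frac{n}{S(\lambda)}\,\bigl(\vt{w}(\lambda),\lambda\bigr)
  \quad\text{is feasible for (IP) for every }\lambda>0.
  \label{eq:rescale}
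\end{equation}

The following statement is \cite[Theorem~2]{KNI2026} together with the existence of the root.

\begin{theorem}[Median representation and uniqueness]\label{thm:median}
The equation $S(\lambda)=n$ has a positive root.
For every such root $\lambda^*$, the vector $\vt{w}^*:=\vt{w}(\lambda^*)$ has positive components, the pair $(\vt{w}^*,\lambda^*)$ is optimal for (IP), and no other weight vector is optimal.
\end{theorem}

\begin{proof}
The feasible set is nonempty by \eqref{eq:rescale}, and it is compact, being closed with $0\le w_i\le n$ and $0\le\lambda\le nb_1$.
So optimal solutions exist.
Let $(\vt{w},\lambda)$ be any one of them, and put
\begin{equation*}
  \mu:=\max\Bigl\{\lambda,\ \min_{j\in N}b_j\Bigr\}>0,\qquad
  \vt{v}:=\vt{w}(\mu),\qquad
  c:=n/S(\mu).
\end{equation*}
Each $v_i$ lies between $1$ and $w_i$, because \eqref{eq:cone} and \eqref{eq:median} give
\begin{equation*}
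  \min\{1,w_i\}\le\min\{1,\mu/a_i\}\le v_i\le\max\{1,\mu/b_i\}\le\max\{1,w_i\}.
\end{equation*}
Comparing $\vt{w}$ with the feasible weight vector $c\vt{v}$ from \eqref{eq:rescale}, we obtain
\begin{equation}
\begin{aligned}
  \|\vt{w}-\vt{1}\|\le\|c\vt{v}-\vt{1}\|
  &\le\|c\vt{v}-\vt{v}\|+\|\vt{v}-\vt{1}\|\\
  &=|n-S(\mu)|+\|\vt{v}-\vt{1}\|\\
  &\le\|\vt{w}-\vt{v}\|+\|\vt{v}-\vt{1}\|=\|\vt{w}-\vt{1}\|.
\end{aligned}
\label{eq:chain}
\end{equation}
Hence equality holds throughout.
In the second inequality, this means that $(c-1)v_i\cdot(v_i-1)\ge0$ for all $i$.
Dividing by $v_i>0$ and summing gives
\begin{equation*}
  0\le(c-1)\bigl(S(\mu)-n\bigr)=-\bigl(S(\mu)-n\bigr)^2/S(\mu).
\end{equation*}
Thus $S(\mu)=n$, and equality in the third inequality of \eqref{eq:chain} yields $\vt{w}=\vt{v}$.

For any positive root $\lambda^*$, the vectors $\vt{w}(\lambda^*)$ and $\vt{w}(\mu)$ are componentwise comparable by monotonicity and have the same sum, so they coincide.
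Therefore every optimal weight vector equals the positive vector $\vt{w}^*$, and the pair $(\vt{w}^*,\lambda^*)$, which is feasible by \eqref{eq:rescale}, is optimal.
\end{proof}

The argument in~\cite{KNI2026} also identifies the optimal parameter when some correction is needed.
This can be read off from the theorem.

\begin{corollary}\label{cor:lambda}
If $\vt{w}^*\ne\vt{1}$, then $(\vt{w}^*,\lambda^*)$ is the only optimal solution of (IP), and $\lambda^*$ is the only positive root of $S(\lambda)=n$.
\end{corollary}

\begin{proof}
Since $\vt{w}^*$ has mean one, there are $j,k\in N$ with $w_j^*<1<w_k^*$.
By \eqref{eq:median}, $a_jw_j^*=\lambda^*=b_kw_k^*$, so $(\vt{w}^*,\lambda)$ satisfies \eqref{eq:cone} only for $\lambda=\lambda^*$.
Both claims now follow from Theorem~\ref{thm:median}.
\end{proof}

\begin{example}\label{ex:small}
The data of \cite[Example~1]{KNI2026} show why the proof uses $\mu$ in place of $\lambda$.
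Take $d(k)=k$, populations $(610,350,40)$, and $\bar{\vt{x}}=(5,4,1)$.
Here $a_3=0$, so $\vt{w}=(0,0,3)$ is feasible with $\lambda=0$ and has objective value $4$.
Medians taken at the parameter $0$ would form the vector $(0,0,1)$, and rescaling would lead back to $\vt{w}$.
At $\mu=\min_j b_j=1/122$, all the medians are positive:
\begin{equation*}
  \vt{v}=\left(1,\ \frac{175}{183},\ 1\right),\qquad
  c\vt{v}=\frac{1}{541}\,(549,\ 525,\ 549).
\end{equation*}
This one step lowers the objective value from $4$ to $32/541\approx0.059$; the optimal value is $8/179\approx0.045$.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

We derived the median representation, the uniqueness of the optimal weights, and the solvability of $S(\lambda)=n$ from the equality case of \eqref{eq:chain}.
The chain expresses a fact that does not depend on apportionment: if $\vt{w}$ has mean one and a positive vector $\vt{v}\ne\vt{w}$ lies componentwise between $\vt{1}$ and $\vt{w}$, then $\vt{v}$ remains strictly nearer to $\vt{1}$ than $\vt{w}$ after being rescaled to mean one.

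The weights under which a given apportionment is optimal form a cone whatever restrictions are placed on the seats.
The same fact may therefore be useful for the constrained problems proposed at the end of~\cite{KNI2026}, although our last step, which gives uniqueness, relies on having a single parameter.

\end{document}
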